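\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{How many resolvents does a fixed-time stable splitting system need\\ for weakly monotone inclusions with an error bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran, Hai, An and Vuong proved fixed-time stability of a forward-backward dynamical system for $0\in A(x)+B(x)$, where $A$ is maximal $\mu_A$-monotone and $B$ is $\mu_B$-monotone and $L$-Lipschitz. Their hypothesis forces $A+B$ to be strongly monotone. We determine the cost of passing to a negative total modulus $\mu_A+\mu_B=-\rho$, under a global error bound with constant $\sigma>\rho$. We consider first-order systems whose vector field, up to a scalar gain, is built with fixed coefficients from $B$ and resolvents of $A$. If $\mu_B\ge0$ and $L^2-\mu_B^2>\sigma^2-\rho^2$, then a system with $N$ resolvents that is fixed-time stable on the whole class exists if and only if
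\[
N\arcsin\sqrt{\frac{\sigma^2-\rho^2}{L^2-\mu_B^2}}\;>\;2\arcsin\frac{\rho}{\sigma}.
\]
An anchored scheme with trigonometric coefficients attains this bound. With fewer resolvents, asymptotic stability fails already in the plane. For $\rho\ge\sigma/\sqrt2$ and $\mu_B\ge-L/2$ we also find, up to absolute constants, the dimension-free number of resolvents that a deterministic discrete-time method needs to reach a given accuracy.
\end{abstract}

\section{Introduction}

Throughout, $H\ne\{0\}$ is a real Hilbert space of finite dimension. We study the problem of finding $x^*\in H$ with
\begin{equation}\label{inc}
0\in A(x^*)+B(x^*),
\end{equation}
where $A:H\to2^H$ is maximal $\mu_A$-monotone and $B:H\to H$ is $\mu_B$-monotone and $L$-Lipschitz. The moduli may have either sign. Negative moduli occur, for example, in mixed variational inequalities with a weakly convex term and in nonconvex-nonconcave saddle point problems.

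Splitting methods \cite{LM,Tseng} solve \eqref{inc} by evaluating $B$ and the resolvents $J_{\lambda A}=(Id+\lambda A)^{-1}$. Given a residual map $R$ built from such evaluations, consider the system
\begin{equation}\label{sys}
\dot x=-\varphi(x)R(x),\qquad
\varphi(x)=c_1\|R(x)\|^{\kappa_1-1}+c_2\|R(x)\|^{\kappa_2-1},
\end{equation}
where $c_1,c_2>0$, $0<\kappa_1<1<\kappa_2$, and $\varphi(x)=0$ if $R(x)=0$. The gain $\varphi$ is designed to give fixed-time stability in the sense of Polyakov \cite{Pol}; see \cite{Garg,OJ}. Tran, Hai, An and Vuong \cite{THAV} took $R=Id-J_{\lambda A}\circ(Id-\lambda B)$. They proved fixed-time stability, for $\kappa_1$ close to $1$, when
\begin{equation}\label{old}
1+\lambda\mu_A>0,\qquad 2(\mu_A+\mu_B)+\lambda\mu_A^2-\lambda L^2>0 .
\end{equation}
Later work modifies the gain \cite{Khan,Tran}.

It is remarked in \cite{THAV,Tran} that \eqref{old} allows $\mu_A+\mu_B<0$. This happens only when $\mu_B$ is understated, and in fact \eqref{old} implies that $A+B$ is strongly monotone (Proposition~\ref{prop:old}). We ask what it takes to cover sums that are not monotone. We keep one consequence of strong monotonicity, the error bound
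\begin{equation}\label{eb}
\|u\|\ge\sigma\|x-x^*\|\qquad\text{for all }x\in H,\ u\in A(x)+B(x),
\end{equation}
and assume that $\rho:=-(\mu_A+\mu_B)$ lies in $(0,\sigma)$. Any finite settling time of \eqref{sys} can be shortened by increasing $c_1$ and $c_2$. We therefore measure a system by the number of resolvents in its right-hand side.

The closest earlier results concern the weak Minty condition \cite{DDJ}
\begin{equation}\label{wm}
\ip{u}{x-x^*}\ge-\delta\|u\|^2\qquad\text{for all }u\in A(x)+B(x),
\end{equation}
which our problems satisfy with $\delta=\rho/\sigma^2$. For monotone $A$, Pethick et al.\ \cite{Peth} handle $\delta<1/(2L)$ with one resolvent per iteration. Alacaoglu, Kim and Wright \cite{AKW} reach $\delta<1/L$ with an inner loop. For $A=0$, the ranges of particular extragradient-type methods are studied in \cite{Fan,Expl}. In our class $\delta L$ can be arbitrarily large.

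It is also known that the relaxed proximal point method for the sum $A+B$ converges when its parameter exceeds $\delta$ and the resolvent of the sum exists. The convergence is locally linear under metric subregularity \cite{CP,Evens}. In our class this allows parameters in $(\rho/\sigma^2,1/\rho)$, so solvability for $\rho<\sigma$ follows from known ideas. However, the proximal subproblems then have a guaranteed modulus below $(\sigma^2-\rho^2)/\rho$. As $\rho\uparrow\sigma$, the standard estimates for them require a number of resolvents of $A$ of order at least $(\sigma-\rho)^{-1}$ in \emph{each} outer step. We show that the correct order for a stabilizing vector field is $(\sigma-\rho)^{-1/2}$, and we find the exact number.

Put $\beta=\sqrt{\sigma^2-\rho^2}$ and $\ell=\sqrt{L^2-\mu_B^2}$. Our contributions are the following.
\begin{enumerate}
\item Let $\mu_B\ge0$ and $\ell>\beta$. Among maps $R$ with fixed coefficients, the least number of resolvents that makes \eqref{sys} fixed-time stable on the whole class is
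\[
\left\lfloor\frac{2\arcsin(\rho/\sigma)}{\arcsin(\beta/\ell)}\right\rfloor+1 .
\]
The lower bound allows any number of evaluations of $B$. It extends to arbitrary adaptive deterministic rules if $\|x-x^*\|^2$ is required to be a strict Lyapunov function in every dimension. For $\mu_B<0$ we obtain two-sided bounds of the same form.

\item Let $\rho\ge\sigma/\sqrt2$ and $\mu_B\ge-L/2$. The dimension-free number of resolvents that a deterministic method needs to reduce the distance to $x^*$ by a factor $\eps\le1/2$ is
\[
\Theta\left(\Big(\sqrt{\frac{\sigma}{\sigma-\rho}}+\frac{\ell}{\sigma-\rho}\Big)\log\frac1\eps\right).
\]

\item No relaxed iteration of a fixed-coefficient scheme with $N$ resolvents solves all weak Minty problems with $\delta>N/(2L)$. In particular, the constant $1/(2L)$ of \cite{Peth} is optimal among such schemes with one resolvent.
\end{enumerate}

Our scheme is a trigonometric deformation of the fast extragradient method of Lee and Kim \cite{LK}, in the composite form of Cai, Oikonomou and Zheng \cite{COZ}. These belong to the family of anchored methods \cite{YR}, and anchoring adapted to strong monotonicity appears in \cite{PR}. The lower bounds use a resisting oracle in the manner of Nemirovsky \cite{Nem} and a quadrature theorem of Clark \cite{Clark}. Complex approximation on spectral sets was used for lower bounds in games in \cite{Aziz}.

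Section~\ref{sec:pre} fixes the problem class and the computational model. Section~\ref{sec:main} proves the exact count, and Section~\ref{sec:disc} treats discrete time. Applications and sample values are given in Section~\ref{sec:app}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Generalized monotone operators}

An operator $A$ is \emph{$\mu$-monotone} if $A-\mu Id$ is monotone, and \emph{maximal $\mu$-monotone} if $A-\mu Id$ is maximal monotone. We call $\lambda>0$ \emph{admissible} if $1+\lambda\mu_A>0$.

\begin{lemma}[\cite{DP}]\label{lem:res}
If $A$ is maximal $\mu_A$-monotone and $\lambda$ is admissible, then $J_{\lambda A}$ is single-valued, defined on all of $H$, and $(1+\lambda\mu_A)^{-1}$-Lipschitz.
\end{lemma}

An $L$-Lipschitz map is $(-L)$-monotone, and its modulus cannot exceed $L$. Replacing $\mu_B$ by $\max\{\mu_B,-L\}$ preserves \eqref{old}. From now on we therefore assume $|\mu_B|\le L$.

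\begin{proposition}\label{prop:old}
If \eqref{old} holds for some $\lambda>0$, then $\mu_A+\mu_B>0$.
\end{proposition}

\begin{proof}
By \eqref{old}, $(1+\lambda\mu_A)^2>1-2\lambda\mu_B+\lambda^2L^2\ge(1-\lambda\mu_B)^2$. Since $1+\lambda\mu_A>0$, it follows that $1+\lambda\mu_A>1-\lambda\mu_B$.
\end{proof}

Fix $\mu_A,\mu_B,L,\sigma$ with $|\mu_B|\le L$ and $0<\rho=-(\mu_A+\mu_B)<\sigma$. Let $\mathcal C$ be the class of problems, on spaces of any finite dimension, that satisfy the following assumption.
\begin{itemize}
\item[\textbf{(E)}] $A$ is maximal $\mu_A$-monotone, $B$ is $\mu_B$-monotone and $L$-Lipschitz, and \eqref{inc} has a solution $x^*$ for which \eqref{eb} holds.
\end{itemize}
The solution is then unique. We use the notation
\[
\alpha=\arccos\frac\rho\sigma,\quad \beta=\sigma\sin\alpha,\quad
\mu^+=\max\{\mu_B,0\},\quad \ell=\sqrt{L^2-\mu_B^2},\quad \bar\ell=\sqrt{L^2-(\mu^+)^2}.
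\]
Thus $\bar\ell=\ell$ if $\mu_B\ge0$, and $\bar\ell=L$ otherwise. Put
\[
M=A+B+\rho\,Id,\qquad B_0=B-\mu^+Id .
\]
The operator $M$ is maximal monotone, being the sum of the maximal monotone operator $A-\mu_AId$ and the continuous monotone map $B-\mu_BId$. Expanding $\|B_0(x)-B_0(y)\|^2$ shows that $B_0$ is $\bar\ell$-Lipschitz.

For $t>\beta$ define
\[
\mathcal N(t)=\left\lfloor\frac{2\arcsin(\rho/\sigma)}{\arcsin(\beta/t)}\right\rfloor+1 .
\]
Since $2\arcsin(\rho/\sigma)=\pi-2\alpha$, an integer $N$ satisfies
\begin{equation}\label{Ncond}
N\ge\mathcal N(t)\quad\Longleftrightarrow\quad N\arcsin(\beta/t)+2\alpha>\pi .
\end{equation}

\subsection{Splitting schemes and stability}

\begin{definition}
A \emph{procedure with $N$ resolvents} is a deterministic rule that receives a point $x$, the parameters of $\mathcal C$, and the whole map $B$. It evaluates $J_{\lambda A}$ at most $N$ times, at points and admissible values of $\lambda$ that may depend on earlier answers. It then returns a vector $R(x)$.

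A \emph{splitting scheme} is a procedure given by a fixed finite list of instructions. Starting from $x$, each instruction forms a real linear combination of available vectors, or applies $B$ or some $J_{\lambda A}$ to one of them. The coefficients and the values of $\lambda$ may depend on the parameters of $\mathcal C$, but not on $x$, $A$ or $B$.
\end{definition}

The residual used in \cite{THAV} is a splitting scheme with one resolvent. By Lemma~\ref{lem:res}, every splitting scheme has a Lipschitz constant that is valid for all problems in $\mathcal C$.

An equilibrium $x^*$ is \emph{asymptotically stable} if it is Lyapunov stable and attracts all nearby trajectories. It is \emph{fixed-time stable} if it is Lyapunov stable and there is $T_{\max}<\infty$ such that every trajectory equals $x^*$ for $t\ge T_{\max}$.

\subsection{Clark's quadrature formula}

\begin{theorem}[\cite{Clark}]\label{thm:clark}
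Let $a_1,\dots,a_N$ lie in the open unit disc. Let $\Theta(\omega)$ be a unimodular constant times $\omega\prod_{j=1}^N\frac{\omega-a_j}{1-\bar a_j\omega}$, and let $|\tau|=1$. Then $\Theta=\tau$ has $N+1$ distinct roots $\omega_0,\dots,\omega_N$, all on the unit circle, and
\[
\frac1{2\pi}\int_0^{2\pi}f(e^{it})\overline{g(e^{it})}\,dt=\sum_{j=0}^N\frac{f(\omega_j)\overline{g(\omega_j)}}{|\Theta'(\omega_j)|}
\]
for all $f,g$ of the form $P(\omega)/\prod_{j=1}^N(1-\bar a_j\omega)$, where $P$ is a polynomial of degree at most $N$.
\end{theorem}

\section{Splitting dynamical systems and fixed-time stability}\label{sec:main}

We first construct a system with $\mathcal N(\bar\ell)$ resolvents. We then show that $\mathcal N(\ell)$ resolvents are necessary.

\subsection{An anchored scheme with trigonometric coefficients}

Let $h>0$, $\vartheta\in(0,\pi/2)$ and $N\ge1$ satisfy
\begin{equation}\label{par}
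N\vartheta<\pi,\qquad \bar\ell\sin\vartheta\le h .
\end{equation}
Put
\[
\eta=\frac{\sin\vartheta}{h},\qquad \tau=h\cot\vartheta,\qquad
\lambda=\frac1{\tau+\rho+\mu^+},\qquad q_k=\frac{\sin k\vartheta}{\sin(k+1)\vartheta}.
\]
This $\lambda$ is admissible, because $1/\lambda+\mu_A=\tau+\mu^+-\mu_B>0$. Given an \emph{anchor} $x_0\in H$ and a \emph{target} $a\in H$, set $w_0=0$. For $k=0,\dots,N-1$, compute
\begin{equation}\label{rec}
\begin{aligned}
y_k&=x_0+q_k\big(\cos\vartheta\,(x_k-x_0)-\eta w_k\big),\\
x_{k+1}&=J_{\lambda A}\Big(\lambda\big[a+\tau x_0+\tfrac{q_k}{\eta}(x_k-x_0)-B_0(y_k)\big]\Big),\\
w_{k+1}&=\tfrac{q_k}{\eta}(x_k-x_0)-\tau(x_{k+1}-x_0)+B_0(x_{k+1})-B_0(y_k).
\end{aligned}
\end{equation}
This takes $N$ resolvents and $2N$ evaluations of $B$. If $h,\vartheta\to0$ with $\eta$ fixed, then $q_k\to k/(k+1)$, and we recover the recursion of \cite{COZ,LK}.

\begin{lemma}\label{lem:trig}
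Under \eqref{par}, and with $\phi=N\vartheta$, we have $w_N\in M(x_N)-a$ and
\begin{equation}\label{trig}
\|\sin\phi\;w_N+h\cos\phi\,(x_N-x_0)\|\le h\|x_N-x_0\| .
\end{equation}
\end{lemma}

\begin{proof}
The bracket in the second line of \eqref{rec} belongs to $A(x_{k+1})+(\tau+\rho+\mu^+)x_{k+1}$. Together with the third line, this gives $w_{k+1}\in M(x_{k+1})-a$.

Put $X_k=h(x_k-x_0)$ and
\[
W_k=\|\sin k\vartheta\;w_k+\cos k\vartheta\;X_k\|^2-\|X_k\|^2 .
\]
Since $W_0=0$, it suffices to show $W_{k+1}\le W_k$. Fix $k$. Write $(s,c)$, $(s',c')$ and $(S,C)$ for the sine and cosine of $k\vartheta$, $(k+1)\vartheta$ and $\vartheta$, respectively. Write $X,X',w,w'$ for $X_k,X_{k+1},w_k,w_{k+1}$, and put
\[
Y=h(y_k-x_0),\qquad \hat w=w'-B_0(x_{k+1})+B_0(y_k).
\]
Then $W_k=s^2\|w\|^2+2sc\ip wX-s^2\|X\|^2$, and \eqref{rec} gives
\[
s'Y=s(CX-Sw),\qquad s'S\hat w=sX-s'CX' .
\]
We claim that
\begin{equation}\label{id}
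W_{k+1}-W_k=s'^2\Big(\|w'-\hat w\|^2-\frac{\|X'-Y\|^2}{S^2}\Big)-\frac{2ss'}{S}\ip{w'-w}{X'-X}.
\end{equation}
Since $s'C-s=c'S$, the terms on the right that contain $w'$ sum to
\[
s'^2\|w'\|^2+\frac{2s'}{S}(s'C-s)\ip{w'}{X'}=s'^2\|w'\|^2+2s'c'\ip{w'}{X'} .
\]
Since $s'-sC=cS$, the remaining terms sum to
\begin{align*}
&\frac{\|sX-s'CX'\|^2-\|s'X'-sCX+sSw\|^2}{S^2}+\frac{2ss'}{S}\ip{w}{X'-X}\\
&\qquad=s^2\|X\|^2-s'^2\|X'\|^2-s^2\|w\|^2-2sc\ip wX .
\end{align*}
This proves \eqref{id}.

The first term on the right of \eqref{id} is nonpositive, because $\|w'-\hat w\|\le(\bar\ell/h)\|X'-Y\|$ and $\bar\ell/h\le1/S$. The second term vanishes for $k=0$. For $k\ge1$ it is nonpositive, because $s,s'>0$ and $M$ is monotone.
\end{proof}

\subsection{Fixed-time stability analysis}

Choose $N$ and $\phi$ such that
\begin{equation}\label{phi}
\pi-2\alpha<\phi\le\pi-\alpha,\qquad \vartheta:=\phi/N<\pi/2,\qquad \bar\ell\sin\vartheta\le\beta .
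\end{equation}
If $\bar\ell>\beta$, then by \eqref{Ncond} we may take $N=\mathcal N(\bar\ell)$ and $\phi=\min\{N\arcsin(\beta/\bar\ell),\pi-\alpha\}$. If $\bar\ell\le\beta$, we may take $N=2$ and $\phi=\pi-\alpha$.

Given $x\in H$, run \eqref{rec} with $h=\beta$, anchor $x$ and target $\rho x$. Define
\begin{equation}\label{R}
u=w_N-\rho(x_N-x),\qquad
\zeta=-\frac{\sin(\phi+\alpha)}{\sigma\sin(\phi+2\alpha)},\qquad
R(x)=x-x_N+\zeta u .
\end{equation}
Here $\sin(\phi+2\alpha)<0$ by \eqref{phi}. The map $R$ is a splitting scheme with $N$ resolvents.

\begin{proposition}\label{prop:R}
For every problem in $\mathcal C$ and every $x\in H$,
\begin{equation}\label{minty}
\ip{R(x)}{x-x^*}\ge\tfrac12\|x-x^*\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:trig}, $u\in A(x_N)+B(x_N)$. For $v\in H$ put
\[
Q(v)=\sin\phi\,\|u\|^2+2\sigma\sin(\phi+\alpha)\ip uv+\sigma^2\sin(\phi+2\alpha)\|v\|^2 .
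\]
Since $\rho=\sigma\cos\alpha$ and $\beta=\sigma\sin\alpha$, the addition formulas give two other expressions for $Q$:
\begin{align}
\sin\phi\;Q(v)&=\|\sin\phi\,(u+\rho v)+\beta\cos\phi\;v\|^2-\beta^2\|v\|^2,\label{Q1}\\
Q(v)&=\sin\phi\,\big(\|u\|^2-\sigma^2\|v\|^2\big)+2\sigma\sin(\phi+\alpha)\big(\ip uv+\rho\|v\|^2\big).\label{Q2}
\end{align}
By \eqref{Q1} and \eqref{trig}, $Q(x_N-x)\le0$. In \eqref{Q2} we have $\sin\phi>0$ and $\sin(\phi+\alpha)\ge0$. Hence \eqref{eb} and the $(-\rho)$-monotonicity of $A+B$ give $Q(x_N-x^*)\ge0$.

Up to a term independent of $v$, $Q(v)$ equals $\sigma^2\sin(\phi+2\alpha)\|v-\zeta u\|^2$, and the coefficient is negative. Therefore
\[
\|x_N-x^*-\zeta u\|\le\|x_N-x-\zeta u\| .
\]
This reads $\|x-x^*-R(x)\|\le\|R(x)\|$, which is \eqref{minty}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $R$ be given by \eqref{phi} and \eqref{R}, and let $K\ge1$ be a Lipschitz constant of $R$ valid on $\mathcal C$. Let $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$. For every problem in $\mathcal C$, system \eqref{sys} has a unique solution on $[0,\infty)$ from each initial point, and $x^*$ is fixed-time stable with
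\[
T_{\max}=\frac{2}{c_1(1-\kappa_1)}+\frac{2}{c_2(\kappa_2-1)}+\frac{2\log(2K)}{\min\{c_1,c_2\}} .
\]
\end{theorem}

\begin{proof}
Take $x=x^*-tR(x^*)$ in \eqref{minty}, divide by $t$, and let $t\downarrow0$. This gives $R(x^*)=0$. With $r=\|x-x^*\|$ we obtain $r/2\le\|R(x)\|\le Kr$. So the right-hand side of \eqref{sys} is continuous on $H$ and locally Lipschitz on $H\setminus\{x^*\}$.

By \eqref{minty}, every solution satisfies $\dot r\le-\varphi r/2$ while $r>0$. Hence solutions are bounded and cannot leave $x^*$. This gives global existence, forward uniqueness and Lyapunov stability. Finally,
\[
\varphi\ge c_1(Kr)^{\kappa_1-1},\qquad \varphi\ge\min\{c_1,c_2\},\qquad \varphi\ge c_2(r/2)^{\kappa_2-1}.
\]
Use these bounds on $(0,1/K]$, $[1/K,2]$ and $[2,\infty)$, respectively, and integrate $2\,dr/(r\varphi)$. The result is $T_{\max}$.
\end{proof}

\subsection{Hard instances}

We regard $\C^d$ as a real Hilbert space, whose inner product is the real part of the Hermitian one. Put
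\[
b=\mu_B+i\ell,\qquad \Lambda=\{z\in\C:\re z\ge-\rho,\ |z|\ge\sigma\}\cup\{\infty\}.
\]
For finite $z\in\Lambda$ and $x^*\in\C$, define the \emph{planar problem}
\begin{equation}\label{planar}
B(x)=bx,\qquad A(x)=(z-b)x-zx^* .
\end{equation}
We have $|b|=L$, $\re(z-b)\ge\mu_A$ and $A(x)+B(x)=z(x-x^*)$, so this problem belongs to $\mathcal C$. For $z=\infty$ we keep $B$ and let $A$ be the normal cone operator of $\{x^*\}$. This problem also belongs to $\mathcal C$, and so do orthogonal direct sums of planar problems.

In all cases, taking the limit if $z=\infty$,
\begin{equation}\label{J}
J_{\lambda A}(v)=\frac{v/\lambda+zx^*}{z-p},\qquad p=b-\frac1\lambda .
\end{equation}
If $\lambda$ is admissible, then $p=-\rho-\theta+i\ell$ with $\theta=1/\lambda+\mu_A>0$. We call such a $p$ an \emph{admissible pole}.

Let $\vartheta_p\in(0,\pi)$ be the angle that the segment $I=[-\rho-i\beta,-\rho+i\beta]$ subtends at $p$. If $\ell>\beta$, this angle is acute and
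\begin{equation}\label{angle}
\tan\vartheta_p=\frac{2\beta\theta}{\theta^2+\ell^2-\beta^2}\le\frac{\beta}{\sqrt{\ell^2-\beta^2}},
\qquad\text{that is,}\qquad \vartheta_p\le\arcsin\frac\beta\ell .
\end{equation}

For admissible poles $p_1,\dots,p_N$ and $0\le j\le N$, define the complex vector spaces
\[
\mathcal R_j=\Big\{\frac{P(z)}{(z-p_1)\cdots(z-p_j)}:\deg P\le j\Big\},\qquad
\mathcal K_j=\{r\in\mathcal R_j:r(0)=0\}.
\]
Both families increase with $j$. Their members are continuous on the compact subset $\mathbb H=\{\re z\ge-\rho\}\cup\{\infty\}$ of the Riemann sphere.

Let $\nu_0$ be the measure $\rho\,dt/(\pi(\rho^2+t^2))$ on the line $z=-\rho+it$. By the Poisson formula,
\begin{equation}\label{poisson}
\int r\,d\nu_0=r(0)\qquad(r\in\mathcal R_N).
\end{equation}
The only points of this line outside $\Lambda$ are the interior points of $I$. The next lemma removes the mass of $\nu_0$ from them.

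\begin{lemma}\label{lem:quad}
Let $\ell>\beta$ and $N<\mathcal N(\ell)$. For all admissible $p_1,\dots,p_N$ there is a probability measure with $N+1$ atoms, all in $\Lambda$, that induces the same $L^2$ inner product on $\mathcal R_N$ as $\nu_0$.
\end{lemma}

\begin{proof}
Put $p_0=-2\rho$ and
\[
\Theta(z)=\prod_{j=0}^N\frac{z+2\rho+\bar p_j}{z-p_j}.
\]
The substitution $\omega=z/(z+2\rho)$ maps $\mathbb H$ onto the closed unit disc and $\nu_0$ to normalized arc length. It turns $\Theta$ and $\mathcal R_N$ into a Blaschke product and a function space as in Theorem~\ref{thm:clark}. That theorem gives a positive measure with the required inner product, carried by the $N+1$ roots of $\Theta(z)=\Theta(-\rho+i\beta)$ on the boundary of $\mathbb H$. Its mass is $1$ because $1\in\mathcal R_N$.

On the line $\re z=-\rho$, the $j$th factor of $\Theta$ equals $-\overline{(z-p_j)}/(z-p_j)$. As $z$ runs through $I$, the argument of $\Theta$ therefore changes strictly monotonically, by twice the sum of the angles that $I$ subtends at $p_0,\dots,p_N$. The angle at $p_0$ is $2\alpha$. By \eqref{angle} and \eqref{Ncond}, the total change is at most
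\[
2\big(2\alpha+N\arcsin(\beta/\ell)\big)\le2\pi .
\]
Hence no root is an interior point of $I$.
\end{proof}

The following lemma reduces an arbitrary procedure to a rational function.

\begin{lemma}\label{lem:adv}
Let $\nu$ be a probability measure on $\mathbb H$ with infinite support, and let $k\ge N+1$. Suppose that, for all admissible $p_1,\dots,p_N$, some probability measure $\nu'$ carried by at most $k$ points of $\Lambda$ induces the same inner product on $\mathcal R_N$ as $\nu$.

Then for every procedure $R$ with $N$ resolvents on $H=\C^{k+N+1}$ there are a problem in $\mathcal C$ with $\|x^*\|=1$, admissible poles $p_1,\dots,p_N$, and $r\in\mathcal K_N$ such that
\[
\ip{R(0)}{x^*}=\re\int r\,d\nu,\qquad \|R(0)-x^*\|^2\ge\int|1-r|^2\,d\nu .
\]
\end{lemma}

\begin{proof}
Announce $B(x)=bx$ and run the procedure on the input $0$. We may assume that it makes exactly $N$ queries. Give the spaces $\mathcal R_j$ the inner product of $L^2(\nu)$, which is nondegenerate because the support of $\nu$ is infinite. While answering the queries we extend a complex-linear isometry $U$ into $H$. After $j$ queries its domain is $\mathcal K_j\oplus\C^j$. Every domain used below has dimension at most $2N+2\le\dim_\C H$, so the extensions exist.

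Suppose that the $j$th query is $(\lambda_j,v_j)$, and put $p_j=b-1/\lambda_j$. Extend $U$ to $\mathcal K_{j-1}\oplus\C^j$ so that its range contains $v_j$, and write $v_j=U(r_j,\xi_j)$. Then extend $U$ to $\mathcal K_j\oplus\C^j$ and answer
\begin{equation}\label{answer}
U\Big(\frac{r_j(z)/\lambda_j+z}{z-p_j},\ \frac{\xi_j/\lambda_j}{\sigma-p_j}\Big).
\end{equation}
The first component does lie in $\mathcal K_j$. When the procedure stops, extend $U$ in the same way so that the output equals $U(r,\xi)$ with $r\in\mathcal K_N$ and $\xi\in\C^{N+1}$. Finally extend $U$ to $\mathcal R_N\oplus\C^{N+1}$.

Now choose $\nu'$ for the poles that were used, and choose $m\ge N+1$ so that $H'=L^2(\nu')\oplus\C^m$ has the dimension of $H$. The space $\mathcal R_N\oplus\C^{N+1}$ embeds isometrically in $H'$. Hence $U$ extends to a unitary map from $H'$ onto $H$.

On $H'$ take the direct sum of planar problems with solution $(1,0)$, where $z$ runs over the atoms of $\nu'$ in the first summand and $z=\sigma$ in the second. Transport this problem to $H$ by $U$. Its forward operator is $B(x)=bx$, since $U$ is complex-linear. By \eqref{J}, its resolvents give exactly the answers \eqref{answer}. On this problem, therefore, $R(0)=U(r,\xi)$ and $x^*=U(1,0)$. Both assertions follow.
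\end{proof}

\subsection{The exact number of resolvents}

\begin{theorem}\label{thm:lower}
Let $\ell>\beta$ and $N<\mathcal N(\ell)$.
\begin{enumerate}
\item Let $R$ be a splitting scheme with $N$ resolvents that vanishes at the solution of every planar problem. Then on some planar problem $R(x)=\xi\,(x-x^*)$ for all $x$, where $\xi\in\C$ and $\re\xi\le0$.
\item For every procedure $R$ with $N$ resolvents on $\R^{4N+4}$ there is a problem in $\mathcal C$ with $x^*\ne0$ and $\ip{R(0)}{x^*}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The fixed values of $\lambda$ determine admissible poles $p_1,\dots,p_N$. By \eqref{J} and induction, every vector computed with the first $j$ resolvents has the form $r(z)x+\tilde r(z)x^*$. Here $r\in\mathcal R_j$ and $\tilde r\in\mathcal K_j$ depend only on the scheme.

Apply this to $R(x)$. Since $R(x^*)=0$ for all $z\in\Lambda$ and all $x^*$, we have $r=-\tilde r$. Thus $R(x)=r(z)(x-x^*)$ with $r(0)=0$. By \eqref{poisson} and Lemma~\ref{lem:quad}, $0$ is a convex combination of values of $r$ at points of $\Lambda$. One of these values has nonpositive real part.

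(2) By Lemma~\ref{lem:quad}, we can apply Lemma~\ref{lem:adv} with $\nu=\nu_0$ and $k=N+1$. Then \eqref{poisson} gives $\ip{R(0)}{x^*}=\re r(0)=0$.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\rho<\sigma$, $\mu_B\ge0$ and $\ell>\beta$. Fix $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$. For an integer $N\ge0$ the following are equivalent.
\begin{enumerate}
\item[(i)] $N\arcsin(\beta/\ell)>2\arcsin(\rho/\sigma)$.
\item[(ii)] For some splitting scheme $R$ with $N$ resolvents, the solution of every problem in $\mathcal C$ is a fixed-time stable equilibrium of \eqref{sys}.
\item[(iii)] For some splitting scheme $R$ with $N$ resolvents, the solution of every problem in $\mathcal C$ on $\R^2$ is an asymptotically stable equilibrium of \eqref{sys}.
\item[(iv)] In every dimension, some procedure with $N$ resolvents satisfies $\ip{R(x)}{x-x^*}>0$ for all problems in $\mathcal C$ and all $x\ne x^*$.
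\end{enumerate}
\end{theorem}

\begin{proof}
Here $\bar\ell=\ell$, and (i) means $N\ge\mathcal N(\ell)$. By Proposition~\ref{prop:R} and Theorem~\ref{thm:upper}, (i) implies (ii) and (iv). Clearly (ii) implies (iii).

Suppose that (i) fails. Then Theorem~\ref{thm:lower}(2) excludes (iv). A scheme as in (iii) would vanish at the solutions of all planar problems. On the problem given by Theorem~\ref{thm:lower}(1), every trajectory would then satisfy
\[
\frac{d}{dt}\|x-x^*\|^2=-2\varphi(x)\,\re\xi\;\|x-x^*\|^2\ge0 .
\]
This excludes (iii).
\end{proof}

\begin{remark}\label{rem:neg}
If $\mu_B<0$ and $\ell>\beta$, the same proof shows that the least $N$ in each of (ii)--(iv) lies between $\mathcal N(\ell)$ and $\mathcal N(L)$. If $\bar\ell\le\beta$, two resolvents always suffice, by the choice following \eqref{phi}. The lower bound for splitting schemes uses only $\varphi\ge0$, so no change of the scalar gain can avoid it.
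\end{remark}

\section{The cost of discretization}\label{sec:disc}

We now count all the resolvents needed to reach a given accuracy. In this section $\sigma/\sqrt2\le\rho<\sigma$, so that $\beta\le\rho$ and $\alpha\le\pi/4$. No relation between $\ell$ and $\beta$ is assumed.

The error bound compares each point with $x^*$ only. The next lemma derives from it an estimate between any two points.

\begin{lemma}\label{lem:coarse}
For a problem in $\mathcal C$ put $\widetilde M(e)=M(x^*+e)-\rho x^*$. If $a_1\in\widetilde M(e_1)$ and $a_2\in\widetilde M(e_2)$, then
\[
\|e_1-e_2\|\le\frac1\beta\|a_1-a_2\|+\frac4\rho\max\{\|a_1\|,\|a_2\|\}.
\]
\end{lemma}

\begin{proof}
The operator $\widetilde M$ is maximal monotone and $0\in\widetilde M(0)$. For $a\in\widetilde M(e)$, \eqref{eb} says $\|a-\rho e\|\ge\sigma\|e\|$. Equivalently, $\|a\|^2\ge2\rho\ip ae+\beta^2\|e\|^2$. Since $\ip ae\ge0$, we get
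\begin{equation}\label{two}
\|e\|\le\|a\|/\beta,\qquad \ip ae\le\|a\|^2/(2\rho).
\end{equation}
A maximal monotone operator whose inverse is locally bounded everywhere is surjective \cite[Chapter 21]{BC}. Hence $\widetilde M$ is surjective.

Let $r=\max\{\|a_1\|,\|a_2\|\}$. By \eqref{two} we may assume $r>0$. For graph points $(e,a)$ and $(e',a')$ with $\|a\|,\|a'\|\le r$, monotonicity and \eqref{two} give
\[
\ip e{a'}+\ip{e'}a\le\ip ea+\ip{e'}{a'}\le r^2/\rho .
\]
Let $\|v\|=r$, and choose graph points $(f_+,v)$, $(f_-,-v)$ and $(g,-a_2)$. Apply the last inequality to the four pairs of graph points with first coordinates $\{e_1,f_+\}$, $\{e_2,f_-\}$, $\{g,f_+\}$ and $\{g,f_-\}$. Adding, we obtain
\[
\ip{e_1-e_2}{v}+\ip{f_+}{a_1-a_2}\le4r^2/\rho .
\]
Now use $\|f_+\|\le r/\beta$ and maximize over $v$.
\end{proof}

Put
\[
h=\frac\beta{36},\qquad m=\max\{2,\lceil57\,\bar\ell/\beta\rceil\},\qquad \vartheta=\frac{\pi}{2m},\qquad \gamma=\frac{\rho h}{\sigma^2}.
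\]
Then \eqref{par} holds with $N=m$. Given $x$, we run \eqref{rec} twice. The first run has anchor $x$ and target $\rho x$, and ends at $x'$. The second has anchor $x'$ and target $\rho x-h(x-x')$, and ends at $x''$. Define
\[
G(x)=x-\gamma(x-x'').
\]
This is a forward Euler step for the residual $x-x''$. It uses $2m$ resolvents and $4m$ evaluations of $B$.

\begin{theorem}\label{thm:disc}
Let $\sigma/\sqrt2\le\rho<\sigma$.
\begin{enumerate}
\item For every problem in $\mathcal C$ and every $x\in H$,
\[
\|G(x)-x^*\|\le\Big(1-\frac{\beta}{200\sigma}\Big)\|x-x^*\| .
\]
\item For every procedure $R$ with $N$ resolvents in real dimension $2(N+1)(N+2)$ there is a problem in $\mathcal C$ with $\|x^*\|=1$ and
\[
\|R(0)-x^*\|\ge\exp\Big(-\frac{7\beta^2N}{\sigma(\beta+\ell)}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $d=x-x''$, $D=\|d\|$, $\Delta=\|x'-x''\|$ and $E=\|x-x^*\|$. Lemma~\ref{lem:trig} with $\phi=\pi/2$ gives $w'\in M(x')-\rho x$ and $w\in M(x'')-\rho x$ such that
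\[
\|w'\|\le h\|x-x'\|,\qquad \|w+h(x-x')\|\le h\Delta .
\]
Hence $\|w+hd\|\le2h\Delta$, and both $\|w\|$ and $\|w'\|$ are at most $h(D+2\Delta)$.

Apply Lemma~\ref{lem:coarse} with $a_1=w'+\rho(x-x^*)$ and $a_2=w+\rho(x-x^*)$. Since $\rho\ge\beta$, we get $\Delta\le\frac16(D+2\Delta)+4E$. Thus $\Delta\le D/4+6E$, and
\[
\|w+hd\|\le h(D/2+12E),\qquad \|w\|\le\beta(D/24+E/3).
\]
Using $24h=2\beta/3$ and $2\beta^2\le\sigma^2$, we deduce
\begin{align*}
-2\rho\ip wd&\ge\rho hD^2-\tfrac23\rho\beta ED\ge\rho hD^2-\tfrac13\sigma^2E^2-\tfrac13\beta^2D^2,\\
\|w\|^2&\le\tfrac1{288}\beta^2D^2+\tfrac19\sigma^2E^2 .
\end{align*}
Since $w+\rho d\in A(x'')+B(x'')$, \eqref{eb} gives $\sigma\|x-x^*-d\|\le\|w+\rho d\|$. Squaring,
\[
2\sigma^2\ip{x-x^*}{d}\ge\sigma^2E^2+\beta^2D^2-\|w\|^2-2\rho\ip wd\ge\tfrac59\sigma^2E^2+\rho hD^2 .
\]
Therefore
\[
\|G(x)-x^*\|^2=E^2-2\gamma\ip{x-x^*}{d}+\gamma^2D^2\le(1-\tfrac59\gamma)E^2 .
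\]
The claim follows because $\gamma\ge\beta/(51\sigma)$.

\medskip
(2) Let $\Omega=\{|z|<\sigma\}\cup\{\re z<-\rho\}$ be the complement of $\Lambda$. It contains $0$ and all admissible poles. The M\"obius map
\[
\chi(z)=\frac{z+\rho+i\beta}{z+\rho-i\beta}
\]
sends $\Omega$ onto the sector $\alpha<\arg\chi<2\pi$. Moreover $\chi(0)=e^{2i\alpha}$, and $\arg\chi(p)=2\pi-\vartheta_p$ for each admissible pole $p$.

Put $\varkappa=\pi/(2\pi-\alpha)\le2/3$. The map $\psi=(e^{-i\alpha}\chi)^\varkappa$ sends $\Omega$ conformally onto the upper half-plane. We have $\psi(0)=e^{i\varkappa\alpha}$ and $\psi(p)=te^{i(\pi-\varkappa\vartheta_p)}$ for some $t>0$. Hence
\[
\left|\frac{\psi(0)-\psi(p)}{\psi(0)-\overline{\psi(p)}}\right|^2
=\frac{1+t^2+2t\cos\varkappa(\vartheta_p+\alpha)}{1+t^2+2t\cos\varkappa(\vartheta_p-\alpha)}
\ge\Big(\frac{1-s}{1+s}\Big)^2,
\qquad s=\tan\frac{\varkappa\alpha}2\,\tan\frac{\varkappa\vartheta_p}2,
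\]
because the middle expression is smallest at $t=1$.

We bound $s$ in two ways. First, $s\le\tan(\pi/12)\tan(\pi/3)<1/2$. Second, $\tan(y/3)\le\sqrt3\,y/\pi$ on $[0,\pi]$, and
\[
\alpha\le\frac{\pi\beta}{2\sigma},\qquad \vartheta_p\le\frac{2\pi\beta}{\beta+\ell}.
\]
The bound on $\vartheta_p$ is trivial for $\ell\le\beta$, and follows from \eqref{angle} otherwise. Thus $s\le3\beta^2/(\sigma(\beta+\ell))$. Since $(1-s)/(1+s)\ge9^{-s}$ on $[0,1/2]$, we obtain
\[
\frac{1-s}{1+s}\ge q:=\exp\Big(-\frac{7\beta^2}{\sigma(\beta+\ell)}\Big).
\]

Let $\nu$ be the harmonic measure of $\Omega$ at $0$. It is carried by $\partial\Omega\subset\Lambda$. For $r\in\mathcal K_N$, the function
\[
f=(1-r)\prod_{j=1}^N\frac{\psi-\psi(p_j)}{\psi-\overline{\psi(p_j)}}
\]
is holomorphic in $\Omega$ and continuous on its closure in the Riemann sphere. On $\partial\Omega$ we have $|f|=|1-r|$. Consequently
\[
\int|1-r|^2\,d\nu\ge\Big|\int f\,d\nu\Big|^2=|f(0)|^2\ge q^{2N}.
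\]

It remains to check the hypothesis of Lemma~\ref{lem:adv} with $k=(N+1)^2$. Take a basis $r_0=1,r_1,\dots,r_N$ of $\mathcal R_N$. The Hermitian matrices $\big(r_j(z)\overline{r_l(z)}\big)_{j,l}$, $z\in\Lambda$, form a compact subset of a real affine space of dimension $k-1$. Their $\nu$-average lies in the convex hull of this set. By Carath\'eodory's theorem it is a convex combination of at most $k$ of them, and this combination defines $\nu'$.
\end{proof}

\begin{corollary}\label{cor:total}
Let $\sigma/\sqrt2\le\rho<\sigma$, $\mu_B\ge-L/2$ and $0<\eps\le1/2$. Consider deterministic procedures that guarantee $\|R(x)-x^*\|\le\eps\|x-x^*\|$ on $\mathcal C$. The least number of resolvents that suffices in every dimension is, up to absolute constant factors,
\[
\Big(\sqrt{\frac{\sigma}{\sigma-\rho}}+\frac{\ell}{\sigma-\rho}\Big)\log\frac1\eps .
\]
\end{corollary}

\begin{proof}
For the upper bound, apply $G$ a total of $\lceil200(\sigma/\beta)\log(1/\eps)\rceil$ times, and note that $\bar\ell\le2\ell/\sqrt3$. The lower bound is Theorem~\ref{thm:disc}(2). Both are of order $\sigma(\beta+\ell)\beta^{-2}\log(1/\eps)$. Finally, $\sigma(\sigma-\rho)\le\beta^2\le2\sigma(\sigma-\rho)$.
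\end{proof}

The lower bound covers every deterministic discretization of a fixed-time system that accesses $A$ through admissible resolvents. This includes discretizations with memory or adaptive time steps.

\section{Applications}\label{sec:app}

\subsection{Application to weak Minty problems}

\begin{corollary}\label{cor:wm}
Let $L,\delta>0$ satisfy $2\delta L>N$. Consider problems in which $A$ is maximal monotone, $B$ is $L$-Lipschitz, and the solution is unique and satisfies \eqref{wm}. Let $R$ be a splitting scheme with $N$ resolvents, with coefficients depending only on $L$ and $\delta$, that vanishes at the solution of each such problem.

Then for one of these problems on $\R^2$ the iteration
\[
x_{k+1}=x_k-\gamma_kR(x_k)
\]
does not converge to $x^*$, for any $x_0\ne x^*$ and any $\gamma_k\ge0$.
\end{corollary}

\begin{proof}
For small $\sigma>0$ put $\rho=\delta\sigma^2$, $\mu_A=0$ and $\mu_B=-\rho$. Every problem in the resulting class $\mathcal C$ satisfies \eqref{wm}, and every $\lambda>0$ is admissible. As $\sigma\downarrow0$,
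\[
\frac{2\arcsin(\rho/\sigma)}{\arcsin(\beta/\ell)}\longrightarrow2\delta L>N .
\]
So Theorem~\ref{thm:lower}(1) applies for small $\sigma$. On the problem it provides, $x_{k+1}-x^*=(1-\gamma_k\xi)(x_k-x^*)$ with $|1-\gamma_k\xi|\ge1$.
\end{proof}

The method of \cite{Peth} with a fixed resolvent parameter has this form with $N=1$, and it converges for $\delta<1/(2L)$. Corollary~\ref{cor:wm} shows that neither additional forward steps nor adaptive relaxation can take such a scheme beyond $1/(2L)$ for general maximal monotone $A$.

\subsection{Application to saddle point problems}

Consider the stationary points of $f(p)+\ip{Sp}{q}-g(q)$ on $\R^d\times\R^d$. Suppose that $f$ and $g$ have $\rho$-Lipschitz gradients, with no convexity assumed. Suppose also that the singular values of $S$ lie in $[s,L]$, where $s>2\rho$. Put
\[
A(p,q)=(\nabla f(p),\nabla g(q)),\qquad B(p,q)=(S^Tq,-Sp).
\]
Then $\mu_A=-\rho$ and $\mu_B=0$. The map $-B^{-1}\circ A$ is a contraction, so a solution exists. The triangle inequality gives \eqref{eb} with $\sigma=s-\rho>\rho$.

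Condition \eqref{old} fails for these parameters. Since $L>\beta$, Theorem~\ref{thm:upper} gives a fixed-time stable system that uses $\mathcal N(L)$ proximal steps for each of $f$ and $g$.

\subsection{Numerical illustration}

The table evaluates the exact count of Theorem~\ref{thm:main} for $\sigma=1$ and $\mu_B=0$.
\[
\begin{array}{c|cccc}
 & \rho=0.2 & \rho=0.6 & \rho=0.8 & \rho=0.96\\ \hline
L=2 & 1 & 4 & 7 & 19\\
L=10 & 5 & 17 & 31 & 92
\end{array}
\]
Under the hypotheses of that theorem, one resolvent suffices exactly when $\rho<\sigma/\sqrt2$ and $2\rho\ell<\sigma^2$. As $\rho\uparrow\sigma$ with $\ell>0$ fixed, the count is asymptotic to $\pi\ell/\sqrt{\sigma^2-\rho^2}$.

\section{Conclusion}\label{sec:con}

Under an error bound with constant $\sigma$, the fixed-time result of \cite{THAV} extends to every negative total modulus $-\rho>-\sigma$, provided that the vector field may contain several resolvents. When $\mu_B\ge0$ and $\ell>\beta$, we have found the exact number that a splitting scheme needs. For $\rho\ge\sigma/\sqrt2$ and $\mu_B\ge-L/2$, we have also found the order of the dimension-free deterministic cost in discrete time.

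Several questions remain. For $\mu_B<0$ we have only the two-sided bound of Remark~\ref{rem:neg}. The hard operators $A$ are in general not subdifferentials, so mixed variational inequalities may need fewer proximal steps. Finally, Theorem~\ref{thm:main} concerns systems whose only state is $x$, and does not cover systems with auxiliary variables.

\begin{thebibliography}{99}

\bibitem{AKW} A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071 (2024).

\bibitem{Aziz} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS (2020).

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer (2017).

\bibitem{COZ} Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, ICML (2024).

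\bibitem{Clark} D. N. Clark, One dimensional perturbations of restricted shifts, J. Analyse Math. 25 (1972), 169--191.

\bibitem{CP} P. L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, SIAM J. Control Optim. 43 (2004), 731--742.

\bibitem{DP} M. N. Dao, H. M. Phan, Adaptive Douglas--Rachford splitting algorithm for the sum of two operators, SIAM J. Optim. 29 (2019), 2697--2724.

\bibitem{DDJ} J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, AISTATS (2021).

\bibitem{Evens} B. Evens, P. Pas, P. Latafat, P. Patrinos, Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity, arXiv:2305.03605 (2023).

\bibitem{Expl} Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs, arXiv:2612.33860 (2026).

\bibitem{Fan} Y. Fan, Y. Li, B. Chen, Weaker MVI condition: extragradient methods with multi-step exploration, ICLR (2024).

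\bibitem{Garg} K. Garg, M. Baranwal, R. Gupta, M. Benosman, Fixed-time stable proximal dynamical system for solving MVIPs, arXiv:1908.03517 (2019).

\bibitem{Khan} V. K. Khan, A time-varying coefficient-based fixed-time neurodynamic approach for generalized monotone inclusion problems and its applications, arXiv:2610.05142 (2026).

\bibitem{LK} S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS (2021).

\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.

\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153--175.

\bibitem{OJ} I. K. Ozaslan, M. R. Jovanovi\'c, From exponential to finite/fixed-time stability: applications to optimization, arXiv:2409.11713 (2024).

\bibitem{PR} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML (2022).

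\bibitem{Peth} T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, ICLR (2022).

\bibitem{Pol} A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012), 2106--2110.

\bibitem{Tran} N. V. Tran, A novel neural network with predefined-time stability for solving generalized monotone inclusion problems with applications, arXiv:2601.20338 (2026).

\bibitem{THAV} N. V. Tran, L. T. T. Hai, T. V. An, P. T. Vuong, A fixed-time stable forward-backward dynamical system for solving generalized monotone inclusions, arXiv:2407.08139 (2024).

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{YR} T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML (2021).

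\end{thebibliography}

\end{document}
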